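# The expected time of the last error: a sharp bound for symmetric estimators, and recursive Bernstein estimators that break it

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions l'espérance du dernier instant où l'erreur d'une suite d'estimateurs dépasse $\varepsilon$. Pour les suites qui ne dépendent ni de $\varepsilon$ ni de l'ordre des observations, nous obtenons une borne inférieure exacte, en limite supérieure quand $\varepsilon\to0$, valable pour presque toute loi régulière sur $[0,1]$. Certains estimateurs récursifs passent strictement sous cette borne.

**Mots clés:** Fonction de répartition; Approximation stochastique; Dernière erreur.

**Abstract.** Let $N_\varepsilon$ be the last sample size at which an estimator of a smooth distribution function $F$ on $[0,1]$ errs by more than $\varepsilon$. Consider any sequence of estimators that depends neither on $\varepsilon$ nor on the order of the observations. We prove that, for almost every $F$, its value of $\limsup_{\varepsilon\to0}\varepsilon^2\mathbb EN_\varepsilon$ is at least that of the empirical distribution function. The analogous bound holds in regular parametric models. The Robbins–Monro–Bernstein estimator with stepsize $\gamma_0/n$ and order $m_n\gg\sqrt n$ falls strictly below this bound when $\gamma_0<1$ is close to $1$, in the pointwise, $L^2$ and Kolmogorov distances. At a point, every $\gamma_0\in[3/4,1[$ works, and a nonlinear recursion lowers the constant from $1.8319\ldots$ to less than $1.371$. The best constant over all sequences is not determined.

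**Key words:** Distribution estimation; Stochastic approximation; Bernstein polynomial; Last exit time; Convolution theorem.

## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$ on $[0,1]$, and let $\hat F_n$ be the empirical distribution function. With
$$B_mg(x)=\sum_{k=0}^m g(k/m)\binom mk x^k(1-x)^{m-k},$$
the estimator of Vitale (1975) is $\tilde F_n=B_{m_n}\hat F_n$ (see Leblanc (2012)). Jmaei and Slaoui introduced its Robbins–Monro counterpart
$$F_n=(1-\gamma_n)F_{n-1}+\gamma_nZ_n,\qquad Z_n=B_{m_n}\mathbb I\{X_n\le\cdot\},\qquad F_0=0,\tag{1}$$
and argued that it is more accurate than $\tilde F_n$ for suitable stepsizes $\gamma_n=\gamma_0/n$ with $\gamma_0\in\,]2/3,1]$.

Can recursion really improve accuracy? At a fixed sample size there is an obstacle. Averaging an estimator over the permutations of the sample never increases a convex risk, so every recursive estimator is matched by a symmetric one. Moreover, the expansion of Jmaei and Slaoui multiplies the leading term of Vitale's mean integrated squared error by $\gamma_0^2/(2\gamma_0-1)$, which exceeds $1$ unless $\gamma_0=1$.

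A recursion, however, produces a whole sequence $T=(T_n)$, and the averaging argument does not apply to losses that couple different sample sizes. The classical loss of this kind is the time of the last error,
$$N_\varepsilon(T)=\sup\{n\ge1:\|T_n-F\|>\varepsilon\},\qquad\sup\emptyset=0.$$
Its limit law was found for sample means by Robbins, Siegmund and Wendel (1968). Hjort and Fenstad (1992) treated general estimators, including $\hat F_n$, and concluded that maximum likelihood is optimal for this criterion. Grønneberg and Hjort (2011) extended the theory to differentiable functionals. These comparisons concern sequences that behave asymptotically like equally weighted averages. The time-uniform bounds of Howard and Ramdas (2022) and Duchi and Haque (2024) concern a different quantity, the iterated-logarithm width of confidence sequences.

We show that, for the expected time of the last error, using the order of i.i.d. observations gives a first-order gain.

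- We find the exact lower bound for all symmetric sequences, with no regularity or linearity condition on the estimators. It bounds the upper limit as $\varepsilon\to0$, at almost every $F$, and Vitale's estimator attains it.
- The recursion (1) is strictly below this bound for $\gamma_0$ slightly less than $1$.
- At a point, a recursion that moves only when the data force it to saves more than a quarter of the expected time. The same holds for the mean of a normal sample.
- At a point, if $\varepsilon$ is given in advance, a recursion can make the limit law of $\varepsilon^2N_\varepsilon$ stochastically smaller than that of the efficient estimator.

Thus the optimality found by Hjort and Fenstad extends, in expectation, to all symmetric sequences, and it fails for general ones.

## 2 Assumptions and Notations

Errors are measured by a seminorm $\|g\|=\sup_{l\ge1}|\int g\,d\mu_l|$, where the $\mu_l$ are signed measures on $[0,1]$ of total variation at most $1$. This covers $|g(x)|$ at a fixed $x$, the $L^2$ norm, and the Kolmogorov norm of right-continuous functions. An estimator $T_n$ is a measurable function of $X_1,\ldots,X_n$ and of an independent random seed, which may be shared by all $n$. Except in Theorem 4, estimators do not depend on $\varepsilon$.

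*Definition* 1. A sequence $T$ is **symmetric** if each $T_n$ is invariant under permutations of $X_1,\ldots,X_n$.

The usual kernel, Bernstein, maximum likelihood and Bayes estimators are symmetric, also when tuned by plug-in or leave-one-out cross-validation. A constant estimator is perfect at one $F$, so a lower bound must allow exceptions.

*Definition* 2. Let $f_*$ be a positive $C^1$ density on $[0,1]$, and let $a_k>0$ satisfy $\sum ka_k<\infty$ and $\sum a_k<\min f_*$. Draw $\theta_k$ independently and uniformly from $]-a_k,a_k[$, and let $F$ have density $f_*(x)+\sum_{k\ge1}\theta_k\cos(\pi kx)$. A property holds for **almost every** $F$ if it has probability one for every such choice of $f_*$ and $(a_k)$.

We use the following assumptions.

(A1) $F$ has a $C^1$ density $f$ on $[0,1]$.

(A2) $\gamma_n=\gamma_0/n$ with $\gamma_0\in\,]1/2,1]$, and $(m_n)$ is nonrandom with $m_n/\sqrt n\to\infty$.

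The distributions of Definition 2 satisfy (A1). The orders $m_n\asymp n^{2/3}$ recommended by Jmaei and Slaoui satisfy (A2).

We write $W$ for standard Brownian motion, $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. The Kiefer process $K(v)=K(v,\cdot)$ is the centred Gaussian process with covariance $(v\wedge v')[F(x\wedge x')-F(x)F(x')]$. Set
$$\sigma^2(x)=F(x)[1-F(x)],\qquad c(F)=\mathbb E\sup_{v\le1}\|K(v)\|^2,\qquad \Psi(z)=\varphi(z)-z\bar\Phi(z).$$
At a point, $c(F)=C_0\sigma^2(x)$, where
$$C_0=\mathbb E\sup_{v\le1}W(v)^2=\int_0^\infty\frac{u\,du}{\cosh u}=1.8319\ldots$$
is twice Catalan's constant. Finally, $M_N=\sup_{n\ge N}\|T_n-F\|$, so that
$$\{N_\varepsilon\ge N\}=\{M_N>\varepsilon\}.\tag{2}$$
The same notation is used for estimators of a finite-dimensional parameter.

## 3 Main Results

We begin with the lower bound in a parametric model.

*Proposition* 1 (Information bound for the last error). Let $(P_\theta)_{\theta\in\Theta}$, with $\Theta\subset\mathbb R^d$ open, be differentiable in quadratic mean. Assume that the score $s_\theta(x)$ is jointly measurable and that the information $I_\theta$ is continuous and nonsingular. Let $\psi:\Theta\to\mathbb R^r$ be $C^1$, and let $|\cdot|$ be a norm on $\mathbb R^r$. Every symmetric sequence of estimators of $\psi(\theta)$ satisfies, for Lebesgue-almost every $\theta$,
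$$\limsup_{\varepsilon\to0}\varepsilon^2\,\mathbb E_\theta N_\varepsilon\ \ge\ \mathbb E\sup_{v\le1}\big|\psi'_\theta I_\theta^{-1/2}W(v)\big|^2,$$
where $W$ is $d$-dimensional. For arbitrary sequences, the same holds with the supremum replaced by the value at $v=1$.

*Theorem* 1 (The best symmetric sequence).

1. Every symmetric sequence $T$ satisfies $\limsup_{\varepsilon\to0}\varepsilon^2\mathbb EN_\varepsilon(T)\ge c(F)$ for almost every $F$.
2. Under (A1)–(A2), both $(\hat F_n)$ and $(\tilde F_n)$ satisfy $\varepsilon^2\mathbb EN_\varepsilon\to c(F)$.
3. For arbitrary sequences, part 1 holds with $\mathbb E\|K(1)\|^2$ in place of $c(F)$.

The next theorem shows that symmetry cannot be dropped from part 1.

*Theorem* 2 (The Robbins–Monro–Bernstein estimator). Let (A1)–(A2) hold and put $\beta=1/(2\gamma_0-1)$. The estimator (1) satisfies
$$\lim_{\varepsilon\to0}\varepsilon^2\mathbb EN_\varepsilon=c_{\gamma_0}(F):=\frac{(1+\beta)^2}{4\beta}\;\mathbb E\sup_{0<v\le1}v^{\beta-1}\|K(v)\|^2 .\tag{3}$$
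If $c(F)>0$, there is $\gamma_*<1$ such that $c_{\gamma_0}(F)<c(F)$ for all $\gamma_0\in[\gamma_*,1[$. For the Kolmogorov norm, $\gamma_*$ does not depend on $F$. At a point one may take $\gamma_*=3/4$, and
$$c_{3/4}(F)\le\Big(\frac{21}8-\frac3{\sqrt{13}}\Big)\sigma^2(x).$$

*Corollary* 1. Let (A2) hold and let $T$ be any symmetric sequence. For almost every $F$, if $c(F)>0$ and $\gamma_0\in[\gamma_*,1[$, then
$$\limsup_{\varepsilon\to0}\frac{\mathbb EN_\varepsilon(T)}{\mathbb EN_\varepsilon((F_n))}\ge\frac{c(F)}{c_{\gamma_0}(F)}>1 .$$
For Vitale's estimator the ratio converges to $c(F)/c_{\gamma_0}(F)$ at every $F$ satisfying (A1) and $c(F)>0$.

A nonlinear step gives a larger guaranteed gain. Let $G_n$ be the estimator (1) with $\gamma_0=1$. Fix $\kappa>0$, and let $[U_n^-(x),U_n^+(x)]$ be the score interval
$$\{p\in[0,1]:n(p-G_n(x))^2\le\kappa^2p(1-p)\}.$$
Starting from $H_1=G_1$, move the previous estimate to the nearest point of this interval:
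$$H_n=\operatorname{median}\,(U_n^-,\,H_{n-1},\,U_n^+).\tag{4}$$
The endpoints are continuous nondecreasing functions of $G_n(x)$, so $H_n$ is almost surely a continuous distribution function. At a point $x$, let $N_\varepsilon^\pm$ be the last $n$ with $\pm(H_n(x)-F(x))>\varepsilon$. Then $N_\varepsilon=\max(N^+_\varepsilon,N_\varepsilon^-)$.

*Theorem* 3 (A saving of one quarter). Let (A1)–(A2) hold, let $0<F(x)<1$, and put
$$C(\kappa)=\frac{\kappa e^{\kappa^2/2}}{\int_0^\kappa e^{u^2/2}du}\left(1+\frac{\Psi(\kappa)}{\Psi(-\kappa)}\right).$$
At the point $x$, the estimator (4) satisfies
$$\lim_{\varepsilon\to0}\varepsilon^2\mathbb EN_\varepsilon^{\pm}=\tfrac12C(\kappa)\sigma^2(x),\qquad\lim_{\varepsilon\to0}\varepsilon^2\mathbb EN_\varepsilon\le C(\kappa)\sigma^2(x).$$
In particular, $C(2/3)<1.371<\frac34C_0$. The same conclusions hold for the mean of i.i.d. variables with known variance $\sigma^2>0$ and finite fourth moment, with $U_n^\pm=\bar X_n\pm\kappa\sigma/\sqrt n$ and $H_1=X_1$.

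When the tolerance is known, the whole distribution of the last error can be improved. Fix $x$. Let $H_n^\varepsilon=G_n(x)$ for $n\le1/(2\varepsilon^2)$, and afterwards apply (4) with
$$U_n^\pm=G_n(x)\pm \frac{G_n(x)[1-G_n(x)]}{2n\varepsilon}.$$

*Theorem* 4 (Stochastic domination). Let (A1)–(A2) hold and let $0<F(x)<1$. At the point $x$, for every $y>0$,
$$\limsup_{\varepsilon\to0}\mathbb P\big(\varepsilon^2N_\varepsilon(H^\varepsilon)>y\big)<\lim_{\varepsilon\to0}\mathbb P\big(\varepsilon^2N_\varepsilon((\hat F_n))>y\big).$$

## 4 Numerical comparison

Table 1 collects the pointwise constants. They come from the formulas proved here, and no simulation is involved. For $\kappa=2/3$ we have $\int_0^\kappa e^{u^2/2}du=0.71952\ldots$, $\Psi(\kappa)=0.1511\ldots$ and $\Psi(-\kappa)=\Psi(\kappa)+\kappa$. This gives $C(2/3)=1.3709\ldots$

| Sequence | Limit of $n\,MSE/\sigma^2(x)$ | $\limsup\varepsilon^2\mathbb EN_\varepsilon/\sigma^2(x)$ |
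|---|---|---|
| Any symmetric sequence, almost every $F$ | | $\ge1.8319$ |
| $\hat F_n$ and Vitale | $1$ | $1.8319\ldots$ |
| (1) with $\gamma_0=3/4$ | $1.125$ | $\le1.793$ |
| (4) with $\kappa=2/3$ | $1.157\ldots$ | $\le1.371$ |
| Any sequence, almost every $F$ | | $\ge1$ |

Table 1: Error at a fixed sample size and expected time of the last error.

The two recursions have a larger asymptotic mean squared error than Vitale's estimator, yet on average they stop making errors earlier.

## 5 Conclusion

For the expected time of the last error, Vitale's estimator is asymptotically optimal among symmetric sequences in the sense of Theorem 1, and suitable recursions are strictly better. The mechanism is visible in (3). Taking $\gamma_0$ below $1$ increases the variance by an amount of order $(1-\gamma_0)^2$, while the steadier path gains an amount of order $1-\gamma_0$.

We have not found the best constant over all sequences. At a point it lies between $1$ and $1.371$, in units of $\sigma^2(x)$.

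## 6 Proofs

### 6.1 A convolution lemma for symmetric sequences

Consider the setting of Proposition 1. Draw $\theta$ from a density $\pi$ with compact support in $\Theta$, and then draw the data from $P_\theta$. Fix $0=t_0<1=t_1<\cdots<t_k$, and put
$$n_j=\lceil Nt_j\rceil,\qquad S_j^N=N^{-1/2}\sum_{i\le n_j}s_\theta(X_i),\qquad e_j^N=\sqrt N\,(T_{n_j}-\psi(\theta)).$$

*Lemma* 1. Let $T$ be symmetric, and suppose that $(\theta,S^N,e^N)$ converges in law to $(\theta,S,e)$ along a subsequence. Put $Y_j=\psi'_\theta I_\theta^{-1}S_j/t_j$. For each $j$, given $\theta$, the variable $e_j-Y_j$ is independent of the whole vector $S=(S_1,\ldots,S_k)$. If $k=1$, symmetry is not needed.

For $k=1$ this is an averaged form of the convolution theorem of Hájek (1970); see also van der Vaart (1998, Chapter 8). The analytic continuation in Step 3 is Bickel's classical argument for that theorem. The new point is independence from the earlier scores.

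*Proof.* Fix $j$ and $h_1,\ldots,h_k\in\mathbb R^d$. Write $h(i)=h_b$ for $n_{b-1}<i\le n_b$, and set
$$\bar h=t_j^{-1}\sum_{b\le j}(t_b-t_{b-1})h_b,\qquad\langle h,h'\rangle=h^{\top}I_\theta h'.$$

*Step 1: symmetrization.* Fix $\theta$ and let
$$R_l=\prod_{i\le n_l}\Big(1+\frac{h(i)\cdot s_\theta(X_i)}{\sqrt N}\Big),\qquad\bar R=\prod_{i\le n_j}\Big(1+\frac{\bar h\cdot s_\theta(X_i)}{\sqrt N}\Big).$$
These variables are bounded in $L^2$, uniformly on the support of $\pi$. Let $R_j^{\rm sym}$ be the average of $R_j$ over all permutations of $X_1,\ldots,X_{n_j}$. With $\tau$ a uniform random permutation,
$$\mathbb E_\theta(R_j^{\rm sym}-\bar R)^2=\mathbb E_\tau\prod_{i\le n_j}\Big(1+\frac{\langle h(i),h(\tau i)\rangle}N\Big)-2\prod_{i\le n_j}\Big(1+\frac{\langle h(i),\bar h\rangle}N\Big)+\Big(1+\frac{\langle\bar h,\bar h\rangle}N\Big)^{n_j}.$$
The number of indices that $\tau$ sends from block $b$ to block $b'$ is hypergeometric. Divided by $N$, it tends in probability to $(t_b-t_{b-1})(t_{b'}-t_{b'-1})/t_j$. The three products are bounded and all tend to $\exp(t_j\langle\bar h,\bar h\rangle)$, the first one in probability. Hence the right side tends to $0$.

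Let $g(e)=\exp(\mathrm iu\cdot e)$. Using independence of the later observations, and then symmetry of $T_{n_j}$, we get
$$\mathbb E_\theta[g(e_j^N)R_k]=\mathbb E_\theta[g(e_j^N)R_j^{\rm sym}]=\mathbb E_\theta[g(e_j^N)\bar R]+o(1).$$
For $k=1$ we have $R_1=\bar R$, so this step is not needed.

By local asymptotic normality (van der Vaart (1998), Theorem 7.2), $\bar R$ differs by $o_P(1)$ from the likelihood ratio of $P^{n_j}_{\theta+\bar h/\sqrt N}$ to $P_\theta^{n_j}$. By contiguity, this ratio is uniformly integrable and the singular part has vanishing mass. Therefore
$$\mathbb E_\theta[g(e_j^N)R_k]=\mathbb E_{\theta+\bar h/\sqrt N}\,g\big(\sqrt N(T_{n_j}-\psi(\theta))\big)+o(1).\tag{5}$$

*Step 2: averaging.* Expanding the logarithm gives $R_k=\Lambda_h(\theta,S^N)+o_P(1)$, where $S_0=0$ and
$$\Lambda_h(\theta,S)=\exp\sum_{b\le k}\Big[h_b\cdot(S_b-S_{b-1})-\tfrac12(t_b-t_{b-1})\langle h_b,h_b\rangle\Big].$$
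Multiply (5) by $a(\theta)\pi(\theta)$, with $a$ bounded and continuous, and integrate. The error term vanishes by dominated convergence. On the right side, substitute $\theta-\bar h/\sqrt N$ for $\theta$ and use continuity of translation in $L^1$. In the limit,
$$\mathbb E[a(\theta)g(e_j)\Lambda_h]=\mathbb E[a(\theta)g(e_j+\psi'_\theta\bar h)].$$
So for almost every $\theta$, first for rational $(u,h)$ and then for all $(u,h)$ by continuity,
$$\mathbb E[e^{\mathrm iu\cdot e_j}\Lambda_h\mid\theta]=e^{\mathrm iu\cdot\psi'_\theta\bar h}\,\mathbb E[e^{\mathrm iu\cdot e_j}\mid\theta].\tag{6}$$

*Step 3: independence.* Given $\theta$, the vector $S$ has the law of $(I_\theta^{1/2}W(t_b))_b$. Thus both sides of (6) are entire in $h$. Add $w=-\mathrm iI_\theta^{-1}\psi_\theta'^{\top}u/t_j$ to each of $h_1,\ldots,h_j$. This adds $w$ to $\bar h$ and multiplies $\Lambda_h$ by
$$\exp\big(-\mathrm iu\cdot Y_j+\mathrm iu\cdot\psi'_\theta\bar h-t_j\langle w,w\rangle/2\big).$$
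It follows from (6) that $\mathbb E[e^{\mathrm iu\cdot(e_j-Y_j)}\Lambda_h\mid\theta]$ does not depend on $h$. Since $\mathbb E[\Lambda_h\mid\theta]=1$, uniqueness of Laplace transforms shows that $\mathbb E[e^{\mathrm iu\cdot(e_j-Y_j)}\mid\theta,S]$ does not depend on $S$. ∎

### 6.2 Proof of Proposition 1

Let $c(\theta)$ be the claimed bound, and suppose that it fails on a set of positive measure. Then there are constants $c'$ and $\varepsilon_0>0$, and a compact set $A$ of positive measure, such that
$$\varepsilon^2\mathbb E_\theta N_\varepsilon\le c'<c(\theta)\qquad\text{for all }\theta\in A,\ \varepsilon\le\varepsilon_0 .$$
Draw $\theta$ uniformly from $A$. By (2), for integers $J\ge\varepsilon_0^{-2}$,
$$\sum_{N\le J}\mathbb E(M_N\wedge\varepsilon_0)^2=\int_0^{\varepsilon_0}2\varepsilon\,\mathbb E(N_\varepsilon\wedge J)\,d\varepsilon\le1+c'\log(J\varepsilon_0^2),$$
where the integral is split at $J^{-1/2}$. Hence $\liminf_NN\,\mathbb E(M_N\wedge\varepsilon_0)^2\le c'$.

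Fix $t_1,\ldots,t_k$ as above. Along a sequence attaining this lower limit, $e^N$ is tight. Pass to a subsequence along which $(\theta,S^N,e^N)$ converges in law. Fatou's lemma gives $\mathbb E\max_j|e_j|^2\le c'$.

By Lemma 1, $\mathbb E[e_j\mid\theta,S]=Y_j+\alpha_j(\theta)$ for some functions $\alpha_j$. The map $y\mapsto\max_j|y_j|^2$ is convex and even, and $Y$ has a symmetric law given $\theta$. Therefore
$$c'\ge\mathbb E\max_j|Y_j+\alpha_j(\theta)|^2\ge\mathbb E\max_j|Y_j|^2 .$$
Let the grid increase to a dense subset of $[1,\infty[$. The processes $W(t)/t$ and $W(1/t)$ have the same law, so the right side increases to $\mathbb E\,c(\theta)>c'$. This is a contradiction.

For arbitrary sequences, use the same argument with $k=1$. ∎

### 6.3 Proof of Theorem 1, parts 1 and 3

In Definition 2, fix $d$, $r$ and the coordinates $\theta_k$ with $k>d$. The first $d$ coordinates index a model satisfying the conditions of Proposition 1, with scores $s_k(x)=\cos(\pi kx)/f(x)$.

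Apply the proposition to $\psi=(\int F\,d\mu_l)_{l\le r}$, with the maximum norm and the estimators $(\int T_n\,d\mu_l)_{l\le r}$. Their last error occurs no later than $N_\varepsilon(T)$. By Fubini's theorem, for almost every $F$ the resulting bounds hold for all $d$ and $r$ at once.

We have $\int F\,d\mu_l=\mathbb E\chi_l(X_1)$, where $\chi_l(y)=\mu_l([y,1])$. Hence $\psi'I^{-1}\psi'^\top$ is the Gram matrix of the projections of the $\chi_l$ on the span of $s_1,\ldots,s_d$ in $L^2(F)$. A function orthogonal to every $s_k$ has no nonconstant cosine coefficient, so it is constant. As $d\to\infty$, the Gram matrix therefore tends to the covariance matrix of $(\chi_l(X_1))_{l\le r}$, which is that of $(\int K(1)\,d\mu_l)_{l\le r}$.

The bounds are continuous in this matrix. Let $d\to\infty$, and then let $r\to\infty$ by monotone convergence. ∎

### 6.4 Limits for the linear estimators

*Lemma* 2. Suppose that $\sqrt N(T_{\lceil Nt\rceil}-F)$ converges in law to a continuous process $Y(t)$, uniformly in $x$ and locally uniformly in $t\ge1$. Suppose also that $\mathbb EM_N^4\le C/N^2$. Then $\varepsilon^2N_\varepsilon$ converges in law to $\sup_{t\ge1}\|Y(t)\|^2$, and the expectations converge. The analogous statements hold for a real parameter and for one-sided errors.

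*Proof.* The moment bound makes the indices $n\ge LN$ negligible as $L\to\infty$. So $\sqrt NM_N$ converges in law to $M=\sup_{t\ge1}\|Y(t)\|$. By (2),
$$\varepsilon^2\mathbb EN_\varepsilon=\int_0^\infty\mathbb P(M_{\lceil y/\varepsilon^2\rceil}>\varepsilon)\,dy .$$
The integrand tends to $\mathbb P(M^2>y)$ at continuity points and is at most $\min(1,C/y^2)$. ∎

*Lemma* 3. Under (A1)–(A2), the estimator (1) satisfies the hypotheses of Lemma 2, with convergence locally uniform in $t>0$ and
$$Y(t)=\gamma_0t^{-\gamma_0}\int_0^tu^{\gamma_0-1}dK(u).$$
So do $\hat F_n$ and $\tilde F_n$, with $Y(t)=K(t)/t$.

*Proof.* Put $\rho_n=\prod_{j=2}^n(1-\gamma_0/j)^{-1}$, which is equivalent to a constant times $n^{\gamma_0}$. Put $w_i=\gamma_0\rho_i/i$ and $b_n=(\sum_{i\le n}w_i^2)^{1/2}\asymp n^{\gamma_0-1/2}$. From (1),
$$\rho_n(F_n-F)=\sum_{i\le n}w_i(Z_i-\mathbb EZ_i)+\sum_{i\le n}w_i(B_{m_i}F-F)-(1-\gamma_0)F.\tag{7}$$
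Since $\|B_mF-F\|_\infty\le\|f'\|_\infty/(8m)$, the last two terms are $o(b_n)$.

Let $\xi_i$ stand for $Z_i$, for $\mathbb I\{X_i\le\cdot\}$, or for their difference $\Delta_i$. Consider the curve $x\mapsto(w_i\xi_i(x))_{i\le n}$. The squared distance between two of its points is at most twice the corresponding increment of the nondecreasing function $\sum_iw_i^2(Z_i+\mathbb I\{X_i\le\cdot\})$. So for $\delta\le1$ the curve is covered by $C\delta^{-2}$ balls of radius $\delta b_n$.

Let $r_n\le b_n$ be the largest norm of a point of the curve. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner (1996), Sections 2.2–2.3) give
$$\mathbb E\Big\|\sum_{i\le n}w_i(\xi_i-\mathbb E\xi_i)\Big\|_\infty^4\le Cb_n^4\,\mathbb E\Big(\int_0^{r_n/b_n}\sqrt{\log(C/\delta)}\,d\delta\Big)^4.\tag{8}$$
Take $\xi_i=Z_i$ and apply Doob's inequality on the blocks $[2^lN,2^{l+1}N]$. Summing over $l$ gives $\mathbb EM_N^4\le C/N^2$.

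Next take $\xi_i=\Delta_i$. Chebyshev's inequality for the binomial law gives
$$|\Delta_i(x)|\le\mathbb I\{|X_i-x|\le\delta\}+1/(4m_i\delta^2).$$
Since $\max_{i\le n}w_i/b_n\to0$, the weighted law of large numbers applies to each cell of a partition of mesh $\delta$. It yields $r_n^2/b_n^2\le4\delta\|f\|_\infty+o_P(1)$ for every $\delta>0$. The right side of (8) is then $o(b_n^4)$. By Doob's inequality, we may replace $Z_i$ by $\mathbb I\{X_i\le\cdot\}$ in the first sum of (7).

The process $N^{-1/2}\sum_{i\le Nt}(\mathbb I\{X_i\le\cdot\}-F)$ converges in law to $K(t)$ (Müller (1970)). The $w_i$ are monotone, so summation by parts gives the limit of the terms with $i>\delta N$. By (8), the terms with $i\le\delta N$ contribute $O(\delta^{\gamma_0-1/2})$ in mean after normalization. Letting $\delta\to0$ identifies $Y$.

The same argument with $w_i=1$ covers $\hat F_n$. Finally, $\tilde F_n-F=B_{m_n}(\hat F_n-F)+o(n^{-1/2})$. The operators $B_m$ are contractions for the supremum norm, and they converge to the identity uniformly on equicontinuous families. This covers $\tilde F_n$. ∎

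Part 2 of Theorem 1 follows from Lemmas 2 and 3 by time inversion.

### 6.5 Proof of Theorem 2

The process $Y(t)$ of Lemma 3 has the law of $\gamma_0\sqrt\beta\,t^{-\gamma_0}K(t^{1/\beta})$. With $v=t^{-1/\beta}$, time inversion turns it into $\gamma_0\sqrt\beta\,v^{(\beta-1)/2}K(v)$. Since $\gamma_0^2\beta=(1+\beta)^2/(4\beta)$, Lemma 2 gives (3).

*Strict improvement.* Let $q(\beta)$ be the expectation in (3). Let $M=\sup_{v\le1}\|K(v)\|$, and let $v_*$ be the last point at which this supremum is attained.

The variable $K(1/2)-K(1)/2$ is independent of $K(1)$, and its seminorm is unbounded when $c(F)>0$. So $\|K(1/2)\|>\|K(1)\|$ with positive probability, and then $v_*<1$.

If $v_*<v_0<1$, then $\sup_vv^{\beta-1}\|K(v)\|^2\le v_0^{\beta-1}M^2$ for all $\beta>1$ close enough to $1$. Fatou's lemma gives
$$\liminf_{\beta\downarrow1}\frac{q(1)-q(\beta)}{\beta-1}\ge\mathbb E\big[M^2\log(1/v_*)\big]>0 .$$
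The factor in front of $q(\beta)$ in (3) is $1+(\beta-1)^2/(4\beta)$. This proves that $\gamma_*$ exists. For the Kolmogorov norm, $q$ does not depend on the continuous $F$.

*The pointwise case.* We may normalize $\sigma(x)=1$. The stepsize $\gamma_0=3/4$ corresponds to $\beta=2$. Since $v^{-1/2}\ge(3-v)/2$, the event $\sup_{v\le1}\sqrt v\,|W(v)|>\lambda$ forces $|W|$ to cross the line $\lambda(3-v)/2$. Given $W(1)=y\le\lambda$, the path $W$ crosses this line with probability $e^{-3\lambda(\lambda-y)}$. Integrating over $|y|\le\lambda$ and using symmetry,
$$\mathbb P\Big(\sup_{v\le1}\sqrt v\,|W(v)|>\lambda\Big)\le2\bar\Phi(\lambda)+2e^{3\lambda^2/2}\big[\bar\Phi(2\lambda)-\bar\Phi(4\lambda)\big].$$
For $a>\sqrt3$,
$$\int_0^\infty2\lambda e^{3\lambda^2/2}\bar\Phi(a\lambda)\,d\lambda=\frac13\Big(\frac a{\sqrt{a^2-3}}-1\Big).$$
Hence $q(2)\le1+\frac23(2-4/\sqrt{13})$, and
$$c_{3/4}=\tfrac98\,q(2)\le\tfrac{21}8-\tfrac3{\sqrt{13}}<1.793<C_0.$$
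The function $q$ is log-convex by Hölder's inequality, and $(1+\beta)^2/\beta$ is log-convex on $[1,2]$ by differentiation. So the constant in (3) is at most $C_0^{2-\beta}c_{3/4}^{\beta-1}<C_0$ for $1<\beta\le2$. ∎

### 6.6 Proof of Theorem 3

Subtract the true value, divide by $\sigma$, and write $V(t)=W(t)/t$. The endpoints $\sqrt N\,U^\pm_{\lceil Nt\rceil}$ then converge jointly in law to $V(t)\pm\kappa/\sqrt t$, locally uniformly in $t>0$, and satisfy the moment bound of Lemma 2. For $F(x)$ this follows from Lemma 3. For the mean it follows from Donsker's theorem and Doob's inequality. Since $H_n$ lies between the endpoints, it satisfies the moment bound too.

*Step 1: the limit process.* For step-function barriers, the path defined by (4) is a $1$-Lipschitz function of the barriers and of the initial value, in the supremum norm. The map therefore extends to continuous barriers. The extension is the play operator of Krasnosel'skii and Pokrovskii (1989), or equivalently the two-sided Skorokhod map. Its output stays between the barriers, increases only on the lower one, and decreases only on the upper one.

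Once two disjoint intervals have occurred, the output no longer depends on the initial value. Almost surely $\limsup_{t\downarrow0}(V(t)-\kappa/\sqrt t)=\infty$. So the probability that two intervals with times in $[\delta,1]$ are disjoint tends to $1$ as $\delta\to0$, and disjointness is stable under small perturbations.

It follows that the output started at time $\delta$ stabilizes, as $\delta\to0$, to a process $Y(t)$, $t>0$. It also follows that $\sqrt NH_{\lceil Nt\rceil}$ converges in law to $Y(t)$, locally uniformly in $t\ge1$. By Lemma 2 and symmetry, it remains to prove that
$$\mathbb E\sup_{t\ge1}Y(t)_+^2=C(\kappa)/2 .$$

*Step 2: the law of $Y(1)$.* The process $V$ has independent increments of variance $dt/t^2$. Put $D_\tau=e^{\tau/2}(Y-V)(e^\tau)$. This is a function of the increments of $V$ before time $e^\tau$. It is a diffusion on $[-\kappa,\kappa]$ with drift $D_\tau/2$ and unit diffusion coefficient, reflected at both ends. By Brownian scaling it is stationary.

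Hence $D=Y(1)-V(1)$ has the invariant density of this diffusion, which is proportional to $e^{u^2/2}$ on $[-\kappa,\kappa]$. Moreover $D$ is independent of $(V(t))_{t\ge1}$. In particular,
$$\mathbb EY(1)^2=1+\mathbb ED^2=\frac{\kappa e^{\kappa^2/2}}{\int_0^\kappa e^{u^2/2}du}.\tag{9}$$

*Step 3: the supremum.* Since $Y$ increases only on the lower barrier,
$$\sup_{t\ge1}Y(t)=\max\Big(Y(1),\ \sup_{t\ge1}\big(V(t)-\kappa/\sqrt t\big)\Big).\tag{10}$$
For $\lambda>0$, the process $\xi(v)=V(1/v)-\lambda$, $v\le1$, is a Brownian motion started at $-\lambda$. The supremum (10) exceeds $\lambda$ exactly when $\xi(1)>-D$, or $\xi(v)>\kappa\sqrt v$ for some $v\le1$.

We use the mixture method of Robbins and Siegmund (1970), in the form of the method of images (Daniels (1982)). Let $\nu$ be the mixture of the laws of $\xi$ with weight $2\lambda\,d\lambda$. Under $\nu$, the variable $\xi(v)$ has density
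$$p(v,y)=2\sqrt v\,\Psi(y/\sqrt v).$$
Both $p(v,y)$ and $p(v,-y)$ evolve by the heat semigroup. So, conditionally on $\xi(1)=y$, the ratio
$$\frac{p(v,-\xi(v))}{p(v,\xi(v))}=\frac{\Psi(-\xi(v)/\sqrt v)}{\Psi(\xi(v)/\sqrt v)}$$
is a continuous positive martingale as $v$ decreases. It tends to $0$ as $v\to0$, because $\xi(0)<0$. It exceeds $1/r$, where $r=\Psi(\kappa)/\Psi(-\kappa)$, exactly when $\xi(v)>\kappa\sqrt v$. By optional stopping, the conditional probability of a crossing is $r\Psi(-y)/\Psi(y)$ for $y\le\kappa$.

Since $|D|\le\kappa$ and $D$ has a symmetric law,
$$\mathbb E\sup_{t\ge1}Y(t)_+^2=\mathbb E\Big[\int_{-D}^\infty2\Psi(y)\,dy+r\int_{-\infty}^{-D}2\Psi(-y)\,dy\Big]=(1+r)\,\mathbb EY(1)_+^2 .$$
By (9) and symmetry, this equals $C(\kappa)/2$. The limit for $N_\varepsilon$ exists by Lemma 2, and its bound follows from $N_\varepsilon\le N_\varepsilon^++N_\varepsilon^-$. ∎

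### 6.7 Proof of Theorem 4

Measure errors in units of $\varepsilon$, and time by $t=n\varepsilon^2/\sigma^2(x)$. Put $t_0=1/(2\sigma^2(x))\ge2$. By Lemma 3 and the Lipschitz property above, the error of $H^\varepsilon$ converges in law to a process $Y$. This process equals $V$ up to $t_0$, and afterwards it is the play output between the barriers $V(t)\pm1/(2t)$. Large $t$ is controlled by the moment bound for $G_n$. It therefore suffices to show that, for every $s>0$,
$$\mathbb P\Big(\sup_{t\ge s}|Y(t)|\ge1\Big)<\mathbb P\Big(\sup_{t\ge s}|V(t)|\ge1\Big).\tag{11}$$

Suppose first that $s\le t_0$. As in (10),
$$\sup_{t\ge s}|Y(t)|\le\max\Big(\sup_{s\le t\le t_0}|V(t)|,\ \sup_{t\ge t_0}\big(|V(t)|-1/(2t)\big)\Big)\le\sup_{t\ge s}|V(t)|.$$
Wiener measure has full support, so with positive probability the middle term is below $1$ while the last term is above $1$. This gives (11).

Now suppose that $s>t_0$, and put $z=\sqrt s$. The variable $D=Y(s)-V(s)$ has a symmetric law, satisfies $|D|\le1/(2s)$, and is independent of $(V(t))_{t\ge s}$. Apply the crossing formula for the line $1+v/2$ to the Brownian motion $V(1/v)$, $v\le1/s$. It gives
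$$\mathbb P\Big(\sup_{t\ge s}Y(t)\ge1\,\Big|\,D\Big)=\bar\Phi(z-zD)+e^{-1}\bar\Phi(z+zD).$$
By log-concavity, $\bar\Phi(z-u)\le\bar\Phi(z)e^{u\eta}$, where $\eta=\varphi(z)/\bar\Phi(z)\le z+1/z$. Since $s\ge2$, we have $|zD|\eta\le3/4$. The left side of (11) is thus at most
$$2(1+e^{-1})\cosh(3/4)\,\bar\Phi(z)<3.6\,\bar\Phi(z).$$
By the reflection principle, the right side is at least $4\bar\Phi(z)-4\bar\Phi(3z)\ge4(1-e^{-8})\bar\Phi(z)$. This proves (11). ∎

## References

Daniels, H. E. (1982), 'Sequential tests constructed from images', *Annals of Statistics*, **10**, 394–400.

Duchi, J. and Haque, S. (2024), 'An information-theoretic lower bound in time-uniform estimation', *Conference on Learning Theory*, arXiv:2402.08794.

Grønneberg, S. and Hjort, N. L. (2011), 'On the errors committed by sequences of estimator functionals', *Mathematical Methods of Statistics*, **20**, 327–346.

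Hájek, J. (1970), 'A characterization of limiting distributions of regular estimates', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **14**, 323–330.

Hjort, N. L. and Fenstad, G. (1992), 'On the last time and the number of times an estimator is more than ε from its target value', *Annals of Statistics*, **20**, 469–489; arXiv:2603.09629.

Howard, S. R. and Ramdas, A. (2022), 'Sequential estimation of quantiles with applications to A/B testing and best-arm identification', *Bernoulli*, **28**, 1704–1728.

Jmaei, A. and Slaoui, Y., 'Recursive kernel distribution estimators defined by stochastic approximation method using Bernstein polynomials', Université de Poitiers.

Krasnosel'skii, M. A. and Pokrovskii, A. V. (1989), *Systems with Hysteresis*, Springer.

Leblanc, A. (2012), 'On estimating distribution functions using Bernstein polynomials', *Annals of the Institute of Statistical Mathematics*, **64**, 919–943.

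Müller, D. W. (1970), 'On Glivenko–Cantelli convergence', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **16**, 195–210.

Robbins, H. and Siegmund, D. (1970), 'Boundary crossing probabilities for the Wiener process and sample sums', *Annals of Mathematical Statistics*, **41**, 1410–1429.

Robbins, H., Siegmund, D. and Wendel, J. (1968), 'The limiting distribution of the last time $s_n\ge n\varepsilon$', *Proceedings of the National Academy of Sciences*, **61**, 1228–1230.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Vitale, R. A. (1975), 'A Bernstein polynomial approach to density function estimation', *Statistical Inference and Related Topics*, **2**, 87–99.
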